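# Anytime-Valid Confidence Corridors of Asymptotically Minimal Width for Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct simultaneous confidence corridors (SCCs) for the components of a generalized additive model (GAM). Given a Hölder class for the components, a range for the additive predictor and a bound on the dispersion, they have coverage at least $1-\alpha$ jointly over all components, all points of $[0,1]$ and all sample sizes. Only two conditional moments of the response are used. The design is arbitrary if the components are centered at their sample means, and i.i.d. if they are centered at their population means.

Suppose further that the dimension is fixed, the smoothness exceeds $1/2$, and the covariates are geometrically mixing with a continuous positive density. Then the width attains, with the exact constant, the minimax bound of an oracle who observes i.i.d. exponential family responses and knows all other components. If the squared errors are also uniformly integrable, the same construction selects variables at the exact sup-norm detection boundary.

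**Keywords:** Confidence corridor; Confidence sequence; Exact minimax constant; Generalized additive model; Variable selection.

## 1 INTRODUCTION

The generalized additive model (GAM) of Hastie and Tibshirani (1990) describes a binary, count or continuous response through $d$ univariate functions. For predictors $\mathbf X\in[0,1]^d$, a known inverse link $b'$ and a dispersion $\phi$, it reads

$$\mathsf E(Y|\mathbf X)=b'\{m(\mathbf X)\},\quad \mathsf{Var}(Y|\mathbf X)=\phi\, b''\{m(\mathbf X)\},\quad m(\mathbf x)=c+\sum_{j=1}^d m_j(x_j),\tag{1}$$

with $\mathsf E\,m_j(X_j)=0$. Questions about the shape of a component concern a whole curve and call for a simultaneous confidence corridor (SCC).

Zheng, Liu, Yang and Härdle (2014), hereafter ZLYH, obtained an SCC from the spline-backfitted kernel estimator of Liu, Yang and Härdle (2013). By their Theorem 1, it covers $m_1$ on $[h,1-h]$ with probability tending to $1-\alpha$, where $h$ is the bandwidth. They assume i.i.d. data, components of smoothness two, a continuous positive design density and an error moment of order above $5/2$. Because $h=o\{(n\log n)^{-1/5}\}$, the width is of larger order than $n^{-2/5}(\log n)^{3/5}$.

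Later corridors are also justified asymptotically. Ma, Carroll, Liang and Xu (2015) treat generalized additive coefficient models. Lu, Kolar and Liu (2020), Bach, Klaassen, Kueck and Spindler (2020) and Gregory, Mammen and Wahl (2021) treat sparse high-dimensional models with identity link. Kim and Choi (2026) give bias-corrected corridors on interior intervals for the identity link, under smoothness three and more than four moments.

Exact sup-norm minimax constants go back to Korostelev (1993) and Donoho (1994); see Bertin (2004) for anisotropic and additive classes in Gaussian noise. The closest optimality result is that of Gaïffas (2005). For one covariate and Gaussian errors, he constructs a band whose design-dependent width has the exact constant and whose coverage holds for sufficiently large $n$.

We improve Theorem 1 of ZLYH in three ways.

1. **Coverage.** Given bounds on smoothness, range and dispersion, coverage is at least $1-\alpha$ for all $n$, all components and all of $[0,1]$ at once. Two moments suffice. For sample-centered components, no independence is needed (Theorem 1).
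2. **Width.** For fixed $d$, smoothness $\beta>1/2$ and a geometrically mixing design with continuous positive density, the width is at most an explicit multiple of $(\log n/n)^{\beta/(2\beta+1)}$ (Theorem 2). In i.i.d. exponential families, no uniformly valid corridor has a smaller constant on any fixed subinterval, even if the other components are known (Theorem 3).
3. **No prior bounds.** Under the assumptions of ZLYH, a data-driven version has asymptotic coverage at least $1-\alpha$. The ratio of its width to theirs is $o_p\{(\log n)^{-1/5}\}$ (Corollary 1).

We know of no earlier GAM corridor with either of the first two properties. Our corridors may be conservative, and we do not provide a fast algorithm for them.

Several ingredients are borrowed. Confidence sets obtained by inverting multiscale tests appear in Dümbgen and Spokoiny (2001), Dümbgen (2003), Davies, Kovac and Meise (2009) and Frick, Munk and Sieling (2014). The transformation of the residuals is due to Catoni (2012), and its sequential use to Wang and Ramdas (2023). Compactness of conditional expectation operators is a classical tool for additive estimators; see Breiman and Friedman (1985) and Wahl (2014). The new step is an oracle property for an entire confidence region: for any two of its members, the other components cannot mask a local difference in the component of interest.

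Section 2 defines the confidence region. Sections 3 and 4 give the results on corridors and on variable selection. The Appendix contains the assumptions and proofs.

## 2 MULTISCALE TEST INVERSION IN GAM

For $\beta>0$ write $\beta=k+\gamma$, with $k$ an integer and $0<\gamma\le1$, and put
$$[u]_\beta=\sup_{x\ne y}|u^{(k)}(x)-u^{(k)}(y)|/|x-y|^{\gamma}.$$
Given a compact interval $\Theta$ of length $|\Theta|$ and constants $L_1,\dots,L_d>0$, the model space is
$$\mathcal M=\Big\{g(\mathbf x)=g_0+\sum\nolimits_j g_j(x_j):\ g([0,1]^d)\subset\Theta,\ [g_j]_\beta\le L_j,\ 1\le j\le d\Big\}.$$
The sample-centered components $g_{j,n}=g_j-n^{-1}\sum_{i\le n}g_j(X_{ij})$ do not depend on the representation of $g$.

The tests use dyadic step functions. Let $I_{\ell,t}=[(t-1)2^{-\ell},t2^{-\ell})$ for $1\le t\le 2^\ell$, with the last interval closed. Take integers $\ell,a\ge0$, $1\le q\le2^\ell$, $0\le s\le 2^\ell-q$ and $z_1,\dots,z_q$. To each such tuple attach a function and a weight,

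$$\psi=2^{-a}\sum_{t=1}^q z_t1_{I_{\ell,s+t}},\qquad \pi(\psi)=\frac{\omega(\ell)\,\omega(a)\,\omega(q)\prod_{t}\omega(z_t)}{2(\ell+1)s^*},\tag{2}$$

where $\omega(z)=1/\{4(1+z^2)\}$ and $s^*=1+\min(s,2^\ell-q-s)$. Call this family, indexed by the tuples, $\Psi$. Since $\sum_{z\in\mathbb Z}\omega(z)\le1$ and $\sum_s1/s^*\le2(\ell+1)$, we have $\sum_\Psi\pi(\psi)\le1$. Also $\pi(-\psi)=\pi(\psi)$. The factor $1/s^*$ favors tests near $0$ and $1$, which will prevent the corridor from widening there.

With $\lambda(u)=\log(1+u+u^2/2)$, define
$$T_{n,j}(\psi,g)=\sum_{i=1}^n\Big(\lambda\big(\psi(X_{ij})[Y_i-b'\{g(\mathbf X_i)\}]\big)-\frac\phi2\psi^2(X_{ij})\,b''\{g(\mathbf X_i)\}\Big).$$
For $\alpha\in(0,1)$, the confidence region is

$$\mathcal C_n=\Big\{g\in\mathcal M:\ T_{n,j}(\psi,g)\le\log\frac{2d}{\alpha\pi(\psi)}\ \text{ for all } 1\le j\le d,\ \psi\in\Psi\Big\}.\tag{3}$$

The tests involve no kernel, bandwidth or pilot estimator, and they do not depend on $\beta$ or the $L_j$.

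## 3 GAM INFERENCE VIA ANYTIME-VALID SCC

### 3.1 Main Results

Put $r_n=|\Theta|\,[\log\{4dn(n+1)/\alpha\}/(2n)]^{1/2}$ and

$$\mathrm{SCC}_{n,j}(x)=\Big[\inf_{g\in\mathcal C_n}g_{j,n}(x)-r_n,\ \sup_{g\in\mathcal C_n}g_{j,n}(x)+r_n\Big].\tag{4}$$

If $\mathcal C_n$ is empty, the corridor is empty and has length zero.

**Theorem 1.** *Under Assumptions (A1) and (A2), that is, $m\in\mathcal M$ and two conditional moments,*
$$\mathrm P\{m_{j,n}(x)\in\mathrm{SCC}_{n,j}(x)\ \text{for all } n\ge1,\ 1\le j\le d,\ x\in[0,1]\}\ge1-\alpha .$$
*If the $\mathbf X_i$ are i.i.d. and $\mathsf E\,m_j(X_{ij})=0$, the same holds with $m_j$ in place of $m_{j,n}$.*

One may therefore inspect the corridors as data arrive and stop at any time.

To describe the width, let $\kappa=1/(2\beta+1)$ and let
$$A_\beta=\sup\{u(0):\ u:\mathbb R\to\mathbb R,\ [u]_\beta\le1,\ \|u\|_2\le1\}$$
be the optimal recovery constant of Donoho (1994). Let $f_j$ be the density of $X_j$, and let $D_j(x)=f_j(x)\,\mathsf E[b''\{m(\mathbf X)\}|X_j=x]$ be the scale function of ZLYH. Define

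$$w_{n,j}(x)=A_\beta L_j^{\kappa}\left\{\frac{2\kappa\phi\log n}{n\,D_j(x)}\right\}^{\beta\kappa}.\tag{5}$$

**Theorem 2.** *Let $d$ be fixed and $\beta>1/2$. Let $\mathcal P$ be the class of laws satisfying (A1), (A2) and the design condition (A3). For every $\epsilon>0$,*
$$\lim_{n_0\to\infty}\sup_{\mathrm P\in\mathcal P}\mathrm P\big\{|\mathrm{SCC}_{n,j}(x)|>2(1+\epsilon)w_{n,j}(x)\ \text{for some } n\ge n_0,\ j,\ x\in[0,1]\big\}=0 .$$

The next theorem shows that (5) cannot be reduced.

**Theorem 3.** *Let $\beta>0$, and assume (A1), (A3) and the i.i.d. exponential family model (A5). Fix $j$, an interval $J_0\subset[0,1]$ of positive length, $\delta>0$, and $m^0\in\mathcal M$ with range in the interior of $\Theta$. Let $\mathcal N$ consist of those $m\in\mathcal M$ for which $m-m^0$ depends only on $x_j$ and $\|m-m^0\|_\infty\le\delta$. For any data-dependent intervals $B_n(x)$ and any $\epsilon\in(0,1)$,*
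$$\lim_{n\to\infty}\inf_{m\in\mathcal N}\mathrm P_m\big\{m_j(x)\in B_n(x)\ \text{and}\ |B_n(x)|\le2(1-\epsilon)w_{n,j}(x)\ \text{for all }x\in J_0\big\}=0 .$$

The competitor in Theorem 3 knows the other components, the design density and the response family, and works at a single sample size. Under the conditions of Theorem 2, giving up all four advantages costs nothing to first order.

### 3.2 Implementation

Some prior smoothness bound is unavoidable for uniform coverage; see Low (1997). For a fixed $m$, as in ZLYH, the quantities $\Theta$, $\phi$ and $L_j$ can be estimated. Fix $\tau>0$, take a pilot estimator $\widehat m$, and set
$$\widehat\Theta=[\inf\widehat m-\tau,\ \sup\widehat m+\tau],\qquad \widehat\phi=\tau+\frac{\sum_i[Y_i-b'\{\widehat m(\mathbf X_i)\}]^2}{\sum_ib''\{\widehat m(\mathbf X_i)\}} .$$
Let $\widehat g$ minimize $\sum_j[g_j]_\beta$ among the additive $g$ with range in $\widehat\Theta$ that pass the tests in (3) with $(\widehat\phi,\alpha/\log n)$ in place of $(\phi,\alpha)$. Take $\widehat g=0$ if no such $g$ has finite seminorms. Put $\widehat L_j=[\widehat g_j]_\beta+\tau$.

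**Corollary 1.** *Let the data be i.i.d. from a fixed model (1) with continuous positive design density. Let $b''$ be continuous and positive on $\mathbb R$, and $[m_j]_\beta<\infty$ for all $j$ and a given $\beta>1/2$. Suppose $\|\widehat m-m\|_\infty\to0$ in probability, and compute (4) from $(\widehat\Theta,\widehat\phi,\widehat L)$.*

*The corridors cover all $m_j$ on $[0,1]$ with probability at least $1-\alpha-o(1)$. For every $\epsilon>0$, with probability tending to one, their half-widths are everywhere at most $1+\epsilon$ times (5), evaluated at $L_j=[m_j]_\beta+2\tau$ and dispersion $\phi+2\tau$.*

The assumptions of ZLYH imply these conditions with $\beta=2$, since their spline pilot is uniformly consistent by their Proposition A.1. The width is then $O_p\{(\log n/n)^{2/5}\}$, which gives the ratio stated in the Introduction.

The endpoints in (4) are values of optimization problems that are generally not convex, and we report no numerical study. Any outer approximation preserves Theorem 1. The proof of Theorem 2 uses only tests with $\pi(\psi)\ge1/n$, of which there are at most $n$ per coordinate.

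## 4 VARIABLE SELECTION VIA THE CONFIDENCE REGION

### 4.1 Main Results

Let $S_0=\{j:m_j\text{ is not constant}\}$. Define the selected set and the signal strength by
$$\widehat S_n=\{j:\ \text{no } g\in\mathcal C_n\text{ has constant } g_j\},\qquad \nu_{n,j}(m)=\sup_x|m_j(x)|/w_{n,j}(x).$$

**Theorem 4.** *Let $\epsilon\in(0,1)$.*

*(i) Under (A1) and (A2), $\mathrm P(\widehat S_n\subset S_0\text{ for all }n)\ge1-\alpha$.*

*(ii) Let $d$ be fixed and $\beta>1/2$. Then $\mathrm P(j\in\widehat S_n)\to1$ uniformly over the laws in $\mathcal P$ that satisfy the uniform integrability condition (A4) and $\nu_{n,j}(m)\ge1+\epsilon$. This remains true with $\alpha/\log n$ in place of $\alpha$.*

*(iii) Assume (A1), (A3) and (A5). Let $m^0\in\mathcal M$ have $m^0_j=0$ and range in the interior of $\Theta$. Every selection rule $\widetilde S_n$ satisfies*
$$\inf_{m\in\mathcal M:\ \nu_{n,j}(m)\ge1-\epsilon}\mathrm P_m(j\in\widetilde S_n)\le\mathrm P_{m^0}(j\in\widetilde S_n)+o(1).$$

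For one function in Gaussian white noise, this boundary is due to Lepski and Tsybakov (2000). Butucea and Stepanova (2017) study selection of additive components in white noise.

### 4.2 Implementation

Computing $\widehat S_n$ takes $d$ feasibility checks and no search over subsets. At level $\alpha/\log n$, under the conditions of (ii), $\mathrm P(\widehat S_n=S_0)\to1$ whenever $\min_{j\in S_0}\nu_{n,j}(m)\ge1+\epsilon$. The BIC consistency theorem of ZLYH concerns fixed components, for which this minimum diverges.

## APPENDIX

Let $\mathcal G_{i-1}=\sigma(\mathbf X_1,\dots,\mathbf X_i,Y_1,\dots,Y_{i-1})$ and $\xi_i=Y_i-b'\{m(\mathbf X_i)\}$. The assumptions are as follows.

**(A1)** $m\in\mathcal M$, and $b''$ is continuous and positive on an open interval containing $\Theta$.

**(A2)** $\mathsf E(\xi_i|\mathcal G_{i-1})=0$ and $\mathsf E(\xi_i^2|\mathcal G_{i-1})\le\phi\,b''\{m(\mathbf X_i)\}$, where $\phi>0$.

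**(A3)** The $\mathbf X_i$ have a common continuous positive density $f$ on $[0,1]^d$. Their strong mixing coefficients satisfy $\mu(q)\le C_0e^{-c_0q}$ with $c_0>0$. The components are centered by $\int m_jf_j=0$.

**(A4)** $\mathsf E(\xi_i^21\{|\xi_i|>t\}|\mathcal G_{i-1})\le H(t)$ for a fixed function $H$ with $H(t)\to0$ as $t\to\infty$.

**(A5)** The data are i.i.d. Given $\mathbf X$, the response has density $\exp[\{y\theta-b(\theta)\}/\phi]$ at $\theta=m(\mathbf X)$, relative to a fixed measure for which this is a density for every $\theta\in\Theta$.

In $\mathcal P$, the quantities $d,b,\phi,\Theta,\beta,L_j,f,C_0,c_0$ are held fixed, and constants $C$ may depend on them. From now on,
$$h=(\log n/n)^\kappa,\qquad\rho=h^\beta,\qquad\text{so that}\quad nh\rho^2=\log n\quad\text{and}\quad w_{n,j}\asymp\rho .$$
We write $P_n$ and $P$ for the empirical and true laws of $\mathbf X$. Put $\langle F\rangle_j(x_j)=\int Ff\,d\mathbf x_{-j}$, so that $D_j=\langle b''(m)\rangle_j$. For $n\ge3$, let $\mathcal C_n^+\supset\mathcal C_n$ be the region (3) with $\alpha/\log n$ in place of $\alpha$.

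### A.1. Preliminaries

**Lemma A.1.**

*(a) On an interval of length $t$,*
$$|u(x)-u(y)|\le C(\|u\|_\infty+t^\beta[u]_\beta)(|x-y|/t)^{\min(\beta,1)}.$$

*(b) A sequence bounded in $\|\cdot\|_\infty$ and $[\cdot]_\beta$ has a locally uniformly convergent subsequence. The seminorm is lower semicontinuous under such convergence.*

*(c) $0<A_\beta<\infty$. If $[u]_\beta\le L$ and $\|u\|_2^2\le S$ on $\mathbb R$, then $|u(0)|\le A_\beta L^\kappa S^{\beta\kappa}$.*

*(d) The supremum defining $A_\beta$ may be restricted to compactly supported $u$.*

*Proof.* Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give, on an interval of length $t$,

$$t^i\|u^{(i)}\|_\infty\le C(t^{-1/2}\|u\|_2+t^\beta[u]_\beta),\qquad0\le i\le k.\tag{A.1}$$

This yields (a), the finiteness of $A_\beta$ and, by the Arzelà–Ascoli theorem, (b). A small smooth bump shows that $A_\beta>0$. For the inequality in (c), apply the definition of $A_\beta$ to $\pm u(\sigma\,\cdot)/(L\sigma^\beta)$ with $\sigma=(S/L^2)^\kappa$.

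For (d), let $u$ be admissible in the definition of $A_\beta$. Its derivatives up to order $k$ are bounded by (A.1). Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. Leibniz's rule gives $[u\chi(\cdot/T)]_\beta\le1+CT^{-\gamma}$ for $T\ge1$. Divide $u\chi(\cdot/T)$ by this bound and let $T\to\infty$. ∎

Every component of a function in $\mathcal M$ has oscillation at most $|\Theta|$. Hence $\mathcal M$ is equicontinuous and compact in the uniform norm. Since (3) imposes countably many continuous constraints, the endpoints in (4) are measurable.

Call a dyadic interval *fine* if its length lies in $(h/(2\log n),h/\log n]$, and *coarse* if its length lies in $(1/(2\log n),1/\log n]$. A *cell* is a product of $d$ such intervals, at most two of which are fine. Let $E_n$ be the event that

$$|P_n(Q)/P(Q)-1|\le1/\log n\quad\text{for every cell }Q,\tag{A.2}$$

$$\#\{i\le n:X_{ij}\in I,\ |\xi_i|>\log n\}\le n|I|/\log n\quad\text{for every } j\text{ and fine }I.\tag{A.3}$$

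**Lemma A.2.** *If $\beta>1/2$, then $\sup_{\mathcal P}\mathrm P(E_n^c)=O(n^{-2})$.*

*Proof.* Since $nh^2\ge n^{(2\beta-1)\kappa}$, there is $c\in(0,1/2)$ such that $nP(Q)\ge n^{2c}$ for all cells and all large $n$. The cells form a bounded number of partitions of the cube, so there are $O(n)$ of them.

Fix $Q$ and split $\{1,\dots,n\}$ into residue classes modulo $q=\lceil n^c\rceil$. Within a class, the conditional probability of $\{\mathbf X_i\in Q\}$ given the earlier indicators differs from $P(Q)$ by at most $2\mu(q)$ in $L^1$. The law of these indicators is therefore within $2n\mu(q)$ of the product law in total variation. Their expected sum is at least $n^c/4$. By Chernoff's bound, the relative error in that class exceeds $1/\log n$ with probability at most
$$2\exp\{-n^c/(12\log^2n)\}+2n\mu(q).$$
A union bound over classes and cells handles (A.2).

Let $p=\phi\max_\Theta b''/\log^2n$ and $B_i=1\{X_{ij}\in I,|\xi_i|>\log n\}$. Chebyshev's inequality gives $\mathsf E(e^{B_i}|\mathcal G_{i-1})\le\exp(2p1\{X_{ij}\in I\})$. By iteration and Markov's inequality, with probability at least $1-n^{-3}$,
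$$\sum_iB_i\le2p\,\#\{i:X_{ij}\in I\}+3\log n .$$
Under (A.2), the right side is at most $n|I|/\log n$ for large $n$. There are $O(n)$ pairs $(j,I)$, so a union bound completes the proof. ∎

The rest of this subsection is deterministic. Along any infinite sequence of sample sizes, choose $m\in\mathcal M$, a sample in $E_n$, and $g,\tilde g\in\mathcal M$. All of these may change with $n$. Write
$$\Delta=\tilde g-g=\Delta_0+\sum_j\Delta_j,\qquad\Delta_j=\tilde g_{j,n}-g_{j,n},\qquad R=\rho+|\Delta_0|+\sum_j\|\Delta_j\|_\infty .$$
Put $W=\int_0^1b''(g+t\Delta)\,dt$, so that $b'(\tilde g)-b'(g)=W\Delta$. The functions $W$, $b''(g)$ and $b''(\tilde g)$ are equicontinuous and bounded away from $0$ and $\infty$. With $\psi_i=\psi(X_{ij})$, define
$$\Gamma_j(\psi)=\sum_i\Big(\lambda\big(\psi_i[Y_i-b'\{g(\mathbf X_i)\}]\big)-\lambda\big(\psi_i[Y_i-b'\{\tilde g(\mathbf X_i)\}]\big)\Big),$$
$$V_j(\psi,g)=\sum_i\psi_i^2\,b''\{g(\mathbf X_i)\},\qquad\Lambda(\psi)=\log\frac{2d\log n}{\alpha\pi(\psi)} .$$

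Note that $\lambda(u)+\lambda(-u)=\log(1+u^4/4)\ge0$. If $g,\tilde g\in\mathcal C_n^+$, adding the test of $g$ at $\psi$ to the test of $\tilde g$ at $-\psi$ therefore gives

$$\Gamma_j(\psi)\le2\Lambda(\psi)+\frac\phi2\{V_j(\psi,g)+V_j(\psi,\tilde g)\}.\tag{A.4}$$

**Lemma A.3.** *We have $\int\Delta_jf_j=o(R)$. If $\psi=\psi_n$ is constant on fine intervals and $\|\psi\|_\infty\log n\to0$, then*
$$n^{-1}\Gamma_j(\psi)=\int\psi\,\langle W\Delta\rangle_j+o(R\|\psi\|_1),\qquad n^{-1}V_j(\psi,g)=\{1+o(1)\}\int\psi^2\langle b''(g)\rangle_j .$$

*Proof.* The derivative $\lambda'(u)=2(1+u)/\{1+(1+u)^2\}$ is bounded by one in absolute value, and $\lambda'(0)=1$. The $i$th term of $\Gamma_j$ equals $\psi_i(W\Delta)(\mathbf X_i)\lambda'(u_i)$ for an intermediate point $u_i$. If $|\xi_i|\le\log n$, then $|u_i|\le\|\psi\|_\infty(\log n+C)\to0$.

By (A.2), $\sum_i|\psi_i|\le Cn\|\psi\|_1$. By (A.3), the indices with $|\xi_i|>\log n$ contribute at most $n\|\psi\|_1/\log n$ to this sum. Hence
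$$n^{-1}\Gamma_j(\psi)=P_n(\psi W\Delta)+o(R\|\psi\|_1).$$

Fix $l\in\{0,\dots,d\}$. Partition the cube into the cells that are fine exactly in coordinates $j$ and $l$, or only in coordinate $j$ if $l\in\{0,j\}$. On each cell $\psi(x_j)$ is constant. The function $W\Delta_l$ is bounded by $CR$. Its oscillation on a cell is $o(R)$, uniformly, by Lemma A.1(a) with $t=h$ and the equicontinuity of $W$. Summing over cells and using (A.2),
$$(P_n-P)(\psi W\Delta_l)=o(R\|\psi\|_1).$$
Summing over $l$ proves the expansion of $\Gamma_j$. The same cell argument applies to $\psi^2b''(g)$ and to $\Delta_j$. Since $P_n\Delta_j=0$, it gives the other two claims. ∎

The next lemma separates the components.

**Lemma A.4.** *If $g,\tilde g\in\mathcal C_n^+$, then $\Delta_0=o(R)$ and $\|\langle W\Delta_l\rangle_j\|_\infty=o(R)$ for all $l\ne j$.*

*Proof.* It suffices to prove this along a further subsequence of any given subsequence. We may thus assume that $W\to W^*>0$ uniformly, $\Delta_0/R\to\delta_0$, and $\Delta_l/R\to\delta_l$ weakly in $L^2[0,1]$ for $1\le l\le d$. Put $\delta(\mathbf x)=\delta_0+\sum_l\delta_l(x_l)$.

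Fix $j$ and a dyadic interval $I$. Take $\psi=\pm2^{-a}1_I$ with $2^{-a}\asymp n^{-1/2}$, so that $\Lambda(\psi)=O(\log\log n)$. By (A.4), Lemma A.3 and $R\ge\rho$,
$$\Big|\int_I\langle W\Delta\rangle_j\Big|=O(n^{-1/2}\log\log n)+o(R)=o(R).$$
Hence $\int1_I(x_j)W^*\delta f\,d\mathbf x=0$ for all $I$ and $j$. The function $\delta$ lies in the closed linear span of these indicators, so $\int W^*\delta^2f=0$.

Thus $\delta=0$ almost everywhere, and each $\delta_l$ is constant. Lemma A.3 gives $\int\delta_lf_l=0$ for $l\ge1$. Therefore $\delta_1=\dots=\delta_d=0$, and then $\delta_0=0$.

Finally, for $l\ge1$ and $l\ne j$, the functions $x_l\mapsto\int W^*f\,d\mathbf x_{-\{j,l\}}$, indexed by $x_j\in[0,1]$, form a compact subset of $L^2[0,1]$. Inner products with a bounded, weakly null sequence tend to zero uniformly on compact sets. Together with $W\to W^*$, this proves the second claim. ∎

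We now localize at points $x_n\in[0,1]$. Along a subsequence, one of two cases occurs.

- *Interior:* $\min(x_n,1-x_n)/h\to\infty$. Put $y_n=x_n$, $J=\mathbb R$ and $\kappa_*=\kappa$.
- *Boundary:* $|x_n-y|=O(h)$ for a fixed $y\in\{0,1\}$. Put $y_n=y$ and $\kappa_*=0$. Let $J=[0,\infty)$ if $y=0$, and $J=(-\infty,0]$ if $y=1$.

The functions $t\mapsto\Delta_j(y_n+ht)/R$ are bounded by one and have seminorm at most $2L_j$. By Lemma A.1(b), along a further subsequence they converge locally uniformly on $J$ to some $u$. We may also assume that $\rho/R\to\vartheta\in[0,1]$, and that the values at $y_n$ of $\langle W\rangle_j$, $\langle b''(g)\rangle_j$ and $\langle b''(\tilde g)\rangle_j$ converge to positive limits $D$, $D'$ and $D''$.

**Lemma A.5.** *Let $g,\tilde g\in\mathcal C_n^+$. Let $v$ be continuous with compact support, and let $\eta\in(0,1)$. There are $\psi_n\in\Psi$, depending only on $n,y_n,v,\eta$, such that $\Lambda(\psi_n)\le\{\kappa_*+o(1)\}\log n$ and*
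$$\frac{\rho\,\Gamma_j(\psi_n)}{R\log n}=D\int_Jvu+O(\eta)+o(1),\qquad\frac{V_j(\psi_n,g)}{\log n}=D'\int_Jv^2+O(\eta)+o(1).$$
*The last formula also holds for $\tilde g$ with $D''$. The constants in $O(\eta)$ may depend on $v$.*

*Proof.* Let $v$ vanish outside $[-T,T]$. Choose $\eta'\in(0,1)$ so that $v$ oscillates by at most $\eta/2$ on intervals of length $\eta'$. Choose $\ell$ and $a$ with $2^{-\ell}\in(\eta'h/2,\eta'h]$ and $2^{-a}\in(\eta\rho/2,\eta\rho]$.

On each level-$\ell$ interval meeting $[y_n-Th,y_n+Th]$, evaluate $\rho v\{(x-y_n)/h\}$ at the left endpoint and round to the nearest multiple of $2^{-a}$. This defines $\psi_n\in\Psi$ with
$$|\psi_n(x)-\rho v\{(x-y_n)/h\}|\le\eta\rho\,1\{|x-y_n|\le(T+1)h\},\qquad x\in[0,1].$$
In (2), $q$ and the $z_t$ are bounded in $n$, while $\ell$ and $a$ are $O(\log n)$. Also $s^*=O(1/h)$, and $s^*=1$ in the boundary case. This gives the bound on $\Lambda(\psi_n)$.

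For large $n$, $\psi_n$ is constant on fine intervals, with $\|\psi_n\|_\infty=O(\rho)$ and $\|\psi_n\|_1=O(\rho h)$. Lemmas A.3 and A.4 give
$$n^{-1}\Gamma_j(\psi_n)=\int\psi_n\langle W\rangle_j\Delta_j+o(R\rho h).$$
Substitute $x=y_n+ht$, and use the equicontinuity of $\langle W\rangle_j$ and $nh\rho^2=\log n$. The formulas for $V_j$ follow in the same way from Lemma A.3. ∎

Insert these expansions in (A.4). Letting $n\to\infty$ and then $\eta\to0$, we obtain, for every continuous compactly supported $v$,

$$D\int_Jvu\le\vartheta\Big\{2\kappa_*+\frac\phi2(D'+D'')\int_Jv^2\Big\}.\tag{A.5}$$

**Proposition A.1.** *There is a constant $C$ with the following property. For every $\epsilon>0$ there is $n_1$ such that, for all $n\ge n_1$, all $m\in\mathcal M$, all samples in $E_n$ with $m\in\mathcal C_n^+$, and all $g,\tilde g\in\mathcal C_n^+$,*
$$R\le C\rho\qquad\text{and}\qquad|\Delta_j(x)|\le2(1+\epsilon)w_{n,j}(x)\quad\text{for all }j,\ x\in[0,1].$$

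*Proof.* If the first bound fails, there is a sequence with $\rho/R\to0$. Fix $j$ and let $x_n$ maximize $|\Delta_j|$. Then (A.5) holds with $\vartheta=0$, so $u=0$, and $\|\Delta_j\|_\infty=o(R)$ along a subsequence. Repeat this for each $j$. With Lemma A.4 we obtain $R=o(R)$, a contradiction.

Suppose the second bound fails along a sequence, at points $x_n$ and for a fixed $j$. The first bound gives $\vartheta>0$. Applied to the pairs $(g,m)$ and $(\tilde g,m)$, it also gives $D=D'=D''=\lim D_j(y_n)$.

The function $U=u/\vartheta$ is the limit of $\Delta_j(y_n+h\,\cdot)/\rho$, so $[U]_\beta\le2L_j$. By (A.5),
$$\int_J(vU-\phi v^2)\le2\kappa_*/D .$$
Let $v$ approach $U1_{J\cap[-T,T]}/(2\phi)$ in $L^2$, with uniformly bounded supports, and then let $T\to\infty$. This gives
$$\int_J(U/2)^2\le2\kappa_*\phi/D .$$

In the boundary case $U=0$, so $\Delta_j(x_n)=o(\rho)$. In the interior case, Lemma A.1(c) gives
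$$\lim\frac{|\Delta_j(x_n)|}{2\rho}=\frac{|U(0)|}2\le A_\beta L_j^\kappa(2\kappa\phi/D)^{\beta\kappa}=\lim\frac{w_{n,j}(x_n)}\rho .$$
Both conclusions contradict the choice of $x_n$. ∎

### A.2. Proof of Theorem 1

By (A2),
$$\mathsf E\{e^{\lambda(\psi_i\xi_i)}|\mathcal G_{i-1}\}\le1+\tfrac\phi2\psi_i^2b''\{m(\mathbf X_i)\}\le\exp\big[\tfrac\phi2\psi_i^2b''\{m(\mathbf X_i)\}\big].$$
Thus $\exp T_{n,j}(\psi,m)$ is a nonnegative supermartingale starting at one. By Ville's (1939) inequality, the probability that such a process ever exceeds $t$ is at most $1/t$. Summing over $j$ and $\psi$,

$$\mathrm P(m\in\mathcal C_n\text{ for all }n)\ge1-\alpha/2.\tag{A.6}$$

This proves the first claim. For i.i.d. covariates, Hoeffding's inequality gives
$$\mathrm P(|P_nm_j|>r_n)\le\alpha/\{2dn(n+1)\}.$$
These bounds sum to $\alpha/2$ over $j$ and $n$. Since $m_j=m_{j,n}+P_nm_j$, the second claim follows. ∎

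### A.3. Proofs of Theorem 2 and Corollary 1

Apply (A.6) at level $\alpha/\log n_0$, and use Lemma A.2. With probability at least $1-\alpha/\log n_0-C/n_0$, both $E_n$ and $m\in\mathcal C_n^+$ hold for every $n\ge n_0$. For large $n_0$, Proposition A.1 then bounds the length of (4) by $2(1+\epsilon/2)w_{n,j}(x)+2r_n$. Since $r_n=o(\rho)$, Theorem 2 follows. ∎

For the corollary, let $\Theta_0$ and $\Theta_1$ be the range of $m$ enlarged on each side by $\tau/2$ and $2\tau$, respectively. By the consistency of $\widehat m$ and the law of large numbers, with probability tending to one,
$$\Theta_0\subset\widehat\Theta\subset\Theta_1,\qquad\phi\le\widehat\phi\le\phi+2\tau .$$
By (A.6), $m$ is then feasible in the definition of $\widehat g$ with probability tending to one. In that case $\sum_j[\widehat g_j]_\beta\le\sum_j[m_j]_\beta$.

Both $\widehat g$ and $m$ then lie in the region $\mathcal C_n^+$ built from $\Theta_1$, $\phi+2\tau$ and the radii $1+\sum_l[m_l]_\beta$. Proposition A.1 and $P_nm_j\to0$ show that $\|\widehat g_{j,n}-m_j\|_\infty\to0$ in probability. Lower semicontinuity gives $[\widehat g_j]_\beta\ge[m_j]_\beta-o_p(1)$ for each $j$. With the bound on the sum, $[\widehat g_j]_\beta\to[m_j]_\beta$ in probability.

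The corridor (4) increases with $\Theta$, $\phi$ and the $L_j$. With probability tending to one, the data-driven corridor therefore contains the one built from $(\Theta_0,\phi,[m_j]_\beta+\tau/2)$, and is contained in the one built from $(\Theta_1,\phi+2\tau,[m_j]_\beta+2\tau)$. Apply Theorem 1 to the former and Theorem 2 to the latter. ∎

### A.4. Proof of Theorem 3

We adapt the argument of Korostelev (1993), which uses bumps with independent signs. Write $L=L_j$.

*Step 1: a base function.* Take $J_1\subset J_0$ of length $3\eta$, and put $\zeta(x)=x-|[0,x]\cap J_1|$. Define $\bar m_j$ by
$$\bar m_j^{(k)}=(1-\eta)\,(m_j^0)^{(k)}\circ\zeta,$$
with the same derivatives of order below $k$ at $0$ as $m_j^0$. The map $\zeta$ is 1-Lipschitz, so $[\bar m_j]_\beta\le(1-\eta)L$. Moreover, $\bar m_j^{(k)}$ is constant on $J_1$, and $\bar m_j\to m_j^0$ uniformly as $\eta\to0$.

Let $\bar m$ be $m^0$ with this new component. Fix $\eta$ so small that $\|\bar m-m^0\|_\infty\le\delta/2$ and the range of $\bar m$ is interior to $\Theta$. Center $\bar m_j$ by moving its mean into the intercept. Write $\bar D$ and $\bar w$ for $D_j$ and $w_{n,j}$ at $\bar m$.

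*Step 2: bumps.* In the middle third of $J_1$, place $N=\lfloor\eta/(h\log n)\rfloor$ points $x_t$ at spacing $h\log n$. Then $\log N\sim\kappa\log n$. By Lemma A.1(d), there is a compactly supported $u$ with $[u]_\beta\le1$, $\|u\|_2\le1$ and $u(0)\ge(1-\epsilon/4)A_\beta$. Set
$$\sigma_t=h\Big\{\frac{2\kappa\phi}{L^2\bar D(x_t)}\Big\}^\kappa,\qquad e_t(x)=(1-\epsilon/4)L\sigma_t^\beta\,u\Big(\frac{x-x_t}{\sigma_t}\Big).$$
The supports have length $O(h)$ and are disjoint for large $n$. Uniformly in $t$,

$$e_t(x_t)\ge(1-\epsilon/2)\bar w(x_t),\qquad\frac n\phi\int e_t^2\bar D\le\{2(1-\epsilon/4)^2+o(1)\}\log N.\tag{A.7}$$

For $\theta\in\{-1,0,1\}^N$, put $m^\theta=\bar m+\sum_t\theta_te_t$, with the $e_t$ acting on coordinate $j$. We claim that $m^\theta\in\mathcal N$ for large $n$. The perturbation tends to zero uniformly, so only the Hölder condition at a pair of points $x,y$ needs checking.

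- If $x,y\in J_1$ and at most one support meets $\{x,y\}$, it follows from $[e_t]_\beta\le L$.
- If $x$ and $y$ lie in different supports, the increment of the $k$th derivative is $O(h^\gamma)$, while $|x-y|\ge(h\log n)/2$.
- If $x\notin J_1$, either the bumps contribute nothing or $|x-y|\ge\eta/2$. In the latter case, their contribution $O(h^\gamma)$ is below the slack $\eta L|x-y|^\gamma$.

The centered $j$th component of $m^\theta$ is $\bar m_j+\sum_t\theta_te_t+O(Nh\rho)$, and $Nh\rho=o(\rho)$. The function (5) at $m^\theta$ equals $\{1+o(1)\}\bar w$ uniformly.

Let $\widehat\theta_t$ be the sign of the difference between the midpoint of $B_n(x_t)$ and $\bar m_j(x_t)$. For $\theta\in\{\pm1\}^N$ and large $n$, (A.7) shows that the event in Theorem 3 implies $\widehat\theta=\theta$.

*Step 3: the signs cannot all be recovered.* Work under $\bar m$, conditionally on the design. Put
$$Z_t=\phi^{-1}\sum_ie_t(X_{ij})\xi_i,\qquad F_t=\mathsf{Var}\,Z_t=\phi^{-1}\sum_ie_t^2(X_{ij})\,b''\{\bar m(\mathbf X_i)\}.$$
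The $Z_t$ are independent because the supports are disjoint. By (A5) and Taylor's formula for $b$,
$$K_t(p)=\log\mathsf Ee^{pZ_t}=\{1+o(1)\}p^2F_t/2,$$
uniformly in $t$, in $|p|\le2$ and in the design. The likelihood ratio for adding $\pm e_t$ is $G_t^\pm=\exp\{\pm Z_t-K_t(\pm1)\}$.

As a function of the design, $F_t$ is a sum of i.i.d. nonnegative terms bounded by $C\rho^2$. By (A.7), Bernstein's inequality and a union bound, with probability tending to one,

$$\max_tF_t\le2(1-\epsilon/4)\log N.\tag{A.8}$$

For such designs and large $n$, Jensen's inequality gives
$$\mathsf E\min(G_t^+,G_t^-)\ge\exp\{-F_t^{1/2}-\max_\pm K_t(\pm1)\}\ge N^{-1+\epsilon/8}.$$
The conditional probability of $\widehat\theta=\theta$ under $m^\theta$, averaged over $\theta\in\{\pm1\}^N$, is therefore at most
$$2^{-N}\prod_t\mathsf E\max(G_t^+,G_t^-)=\prod_t\Big\{1-\tfrac12\mathsf E\min(G_t^+,G_t^-)\Big\}\le\exp(-N^{\epsilon/8}/2)\to0 .$$
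Integrating over the design proves the theorem. ∎

### A.5. Proof of Theorem 4

**(i)** This follows from (A.6).

**(ii)** It suffices to treat $\mathcal C_n^+$, which selects fewer variables. Suppose the claim fails. Along a subsequence there are then laws and nonrandom points $x_n$ with $|m_j(x_n)|\ge(1+\epsilon)w_{n,j}(x_n)$, for which the following event has probability bounded away from zero:
$$E_n\cap\{m\in\mathcal C_n^+\}\cap\{\text{some }g\in\mathcal C_n^+\text{ has constant }g_j\}.$$

On this event take $\tilde g=m$. Proposition A.1 gives $R\le C\rho$, and Lemma A.3 gives $\Delta_j=m_j+o(\rho)$. Hence $\|m_j\|_\infty=O(\rho)$. Choose $y_n$, $J$ and $\kappa_*$ as before. Along a further subsequence, $D_j(y_n)\to D$ and the nonrandom functions $m_j(y_n+h\,\cdot)/\rho$ converge locally uniformly to some $U$ with $[U]_\beta\le L_j$.

Fix $v$ and $\eta$, and take the nonrandom $\psi_n$ of Lemma A.5. From $|\lambda'(u)-1|\le\min(u^2,2)$ we get $|\lambda(u)-u|\le u^2\min(|u|,1)$. Also $\mathsf E\sum_i\psi_i^2=O(\log n)$. Splitting at $|\xi_i|=\log n$ and using (A2) and (A4),
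$$\mathsf E\sum_i|\lambda(\psi_i\xi_i)-\psi_i\xi_i|\le C\{\rho\log n+H(\log n)\}\log n=o(\log n).$$
Since $\mathsf E(\sum_i\psi_i\xi_i)^2=O(\log n)$, it follows that $\sum_i\lambda(\psi_i\xi_i)=o_p(\log n)$.

We can therefore choose samples in the event above along which this sum is $o(\log n)$. For these samples, the test of $g$ alone gives
$$\Gamma_j(\psi_n)\le\Lambda(\psi_n)+\tfrac\phi2V_j(\psi_n,g)+o(\log n).$$
Apply Lemma A.5, using $1\le R/\rho\le C$, and let $\eta\to0$. Since $U$ and $D$ do not depend on $v$ or $\eta$, we obtain, for every continuous compactly supported $v$,
$$\int_J(vU-\phi v^2/2)\le\kappa_*/D .$$
Optimizing over $v$ as before gives $\int_JU^2\le2\kappa_*\phi/D$. In the boundary case $m_j(x_n)=o(\rho)$. In the interior case Lemma A.1(c) gives $|m_j(x_n)|\le\{1+o(1)\}w_{n,j}(x_n)$. Both are contradictions.

**(iii)** Use Steps 2 and 3 of Section A.4 with $\bar m=m^0$ and $J_1=[0,1]$. For large $n$, each $m^0+e_t$ lies in $\mathcal M$ and has $\nu_{n,j}\ge1-\epsilon$ by (A.7). Choose $p\in(1,2]$ with $p(1-\epsilon/4)<1$. For designs satisfying (A.8),
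$$\mathsf E(G_t^+)^p=\exp\{K_t(p)-pK_t(1)\}\le N^{p(p-1)(1-\epsilon/4)+o(1)}.$$
For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) show that $\mathsf E|\sum_t\zeta_t|^p\le2\sum_t\mathsf E|\zeta_t|^p$. Hence
$$\mathsf E\Big|N^{-1}\sum_tG_t^+-1\Big|^p\le CN^{(p-1)\{p(1-\epsilon/4)-1\}+o(1)}\to0 .$$
The total variation distance between $\mathrm P_{m^0}$ and the uniform mixture of the $N$ alternatives therefore tends to zero, which proves (iii). ∎
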